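\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Qf}{\mathcal Q_f}
\newcommand{\tmu}{\widetilde\mu}
\newcommand{\one}{\mathbf 1}

\title{Substitution between Scenarios and Discounted Entropy\\ in the Robust Utility Problem with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a robust utility problem with a time consistent penalty and jumps, we ask whether an additional loss in some scenarios can ever raise the worst-case weight of the others. It cannot exactly when the associated risk measure is submodular. We give a necessary and sufficient condition for this on the generator of the related BSDE, for random convex penalty rates with an entropic lower bound. In a Brownian filtration, and with jumps when the rate is deterministic, the penalty must be a relative entropy with a nonincreasing weight. The value then has a Gibbs formula with a random reference measure. Non-entropic examples exist, but only when a jump itself lowers the confidence in the reference model.
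\end{abstract}

\section*{Introduction}

An agent who distrusts a reference probability $P$ can evaluate a random utility $\mathcal U$ by minimizing $E_Q[\mathcal U]+\gamma(Q)$ over models $Q\ll P$, where $\gamma$ charges for the departure from $P$. The usual penalty is a discounted relative entropy, as in \citet{AHS}. The resulting value was described by a quadratic BSDE in \citet{Sk} and \citet{BMS}, and by a BSDE with jumps in \citet{JMN}. \citet{FMM}, in a Brownian filtration, and \citet{KMT}, in a filtration with jumps, allowed a general time consistent penalty
\[
\gamma(Q)=\beta E_Q\Big[\int_0^T e^{-\int_0^t\delta_sds}\,r_t(\eta_t,\psi_t)\,dt\Big].
\]
Here $\eta$ and $\psi$ are the changes of drift and of jump intensity under $Q$, and the rate $r$ is convex with an entropic lower bound. In the Brownian case, \citet{DPR} showed that such an integral form is essentially forced by time consistency.

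These works are concerned with the existence of a worst-case model and with the value. We ask how this model reacts to a change in the utility.
\begin{quote}
\emph{If the utility is lowered on an event and left unchanged elsewhere, does the worst-case density weakly decrease in every scenario outside that event?}
\end{quote}
The density is the agent's marginal valuation of scenarios, so this is a gross substitutes condition. We call it the \emph{substitution property}. It holds for the undiscounted entropy, where the density is proportional to $e^{-\mathcal U/\beta}$. In general it is equivalent to submodularity of the risk measure $\rho(X)=\sup_Q\{E_Q[X]-\gamma(Q)\}$.

Static submodular risk measures are plentiful. \citet{WY} study the law invariant ones and show that all optimized certainty equivalents, whose penalties are the $f$-divergences, are submodular. Under time consistency, only the positively homogeneous case seems to be understood. There submodularity amounts to a Choquet representation \citep{CC}, and time consistent Choquet expectations are linear. This was proved for Lipschitz BSDEs by \citet{CCD} and \citet{Hu}, and under Lebesgue continuity in general filtrations by \citet{De}. A different axiom, law invariance, leads to the undiscounted entropy \citep{KS}; see \citet{BDMS} and \citet{BPS} for recent developments.

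We answer the question in the setting of \citet{KMT}, without homogeneity, law invariance, smoothness or Markov structure. Theorem \ref{main} gives a necessary and sufficient condition for a general random rate $r$. Its simplest consequence is the following. If $r$ does not depend on $(t,\omega)$ and some model other than $P$ has finite penalty, then \emph{the substitution property holds if and only if $r$ is a multiple of the entropy rate and the discount rate $\delta$ is nonnegative}. Thus one ordinal requirement yields the entropy, equal weights on drift and jump uncertainty, and the sign of the discount rate. For random rates, jumps produce an infinite dimensional family of further examples, which has no Brownian counterpart.

That discounted entropy has the property is easy to see from the known form of its optimal density. The work lies in the converse. We first strengthen the property to the pointwise bound $dQ^{X'}/dQ^X\le e^{C(X'-X)}$ for losses $X\le X'$. This uses a splitting by an independent lottery, a device employed by \citet{De} in the homogeneous case. We then run two solutions of the BSDE forward in time and use the Brownian motion to open and close the gap between them. The bound limits what the likelihood ratio can gain on such a round trip, and this determines the generator.

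Section \ref{s1} sets out the problem. Section \ref{s2} proves the pointwise bound, and Section \ref{s3} the characterization. Section \ref{s4} derives the Gibbs formula from the cascades of \citet{Ru}. Three technical lemmas are collected in the Appendix.

\section{Framework of the problem}\label{s1}
\subsection{Setting and notations}

Let $(\Omega,\F,(\F_t)_{t\le T},P)$ satisfy the usual conditions, with $\F_0$ trivial and $\F=\F_T$. It carries a Brownian motion $W$ of dimension $d\ge1$ and an integer-valued random measure $\mu$ with compensator
\[
\nu(dt,dx)=\nu_t(dx)\,dt,\qquad \nu_t(dx)=\xi_t(x)\lambda(dx).
\]
The measure $\lambda$ on $\R^d\setminus\{0\}$ is $\sigma$-finite, possibly zero, and $\xi$ is predictable, bounded and strictly positive. We assume that every local martingale has the form $M_0+\eta\cdot W+\psi\star\tmu$, where $\tmu=\mu-\nu$ and the integrals are those of \citet{JS}.

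In particular, martingales jump only at atoms of $\mu$, and these never occur at a predictable time. A predictable relation holds at all atoms of $\mu$, almost surely, if and only if it holds $P\otimes\nu$-almost everywhere. For processes, ``a.e.'' refers to $dt\otimes dP$.

Let $\mathbb A=\R^d\times L^0(\lambda)$, a Polish space for local convergence in measure. Put $f(y)=(1+y)\log(1+y)-y$ for $y\ge-1$ and $f(y)=\infty$ otherwise. The \emph{entropy rate} of $a=(\eta,\psi)\in\mathbb A$ is
\[
h_t(a)=\tfrac12|\eta|^2+\int f(\psi)\,d\nu_t .
\]
Finally, $L^{\exp}$ is the space of random variables $X$ with $E[e^{p|X|}]<\infty$ for all $p$.

\subsection{The optimization problem and the substitution property}

The density process $D^Q$ of $Q\ll P$ solves $dD^Q=D^Q_-\,d(\eta\cdot W+\psi\star\tmu)$ for a predictable $a^Q=(\eta,\psi)$, which we set to zero on $\{D^Q_-=0\}$. For every stopping time $\tau\le T$ we have the classical identity (Lemma \ref{A1})
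\begin{equation}\label{ent}
E_Q[\log D^Q_\tau]=E_Q\Big[\int_0^\tau h_t(a^Q_t)\,dt\Big].
\end{equation}

The penalty rate $r_t(\omega,a)\in[0,\infty]$ is measurable for the product of the predictable $\sigma$-field and $\mathcal B(\mathbb A)$. It is convex and lower semicontinuous in $a$, and $r_t(0)=0$. We define it on $\mathbb A$, rather than on $\R^d\times L^2(\lambda)$ as in \citet{KMT}, because finite entropy does not make $\psi$ square integrable. Their growth assumption is in force throughout:
\begin{enumerate}[label=$(\mathcal A_r)$]
\item There are $K_1,K_2>0$ such that $r_t\ge K_1h_t-K_2$.
\end{enumerate}
Let $\beta>0$, let $\delta$ be bounded and progressive, \emph{of arbitrary sign}, and set
\[
S_t=e^{-\int_0^t\delta_sds},\qquad c_t=\beta S_tr_t,\qquad \gamma(Q)=E_Q\Big[\int_0^Tc_t(a_t^Q)\,dt\Big],\qquad \Qf=\{\gamma<\infty\}.
\]
We fix the constants $C=e^{T\|\delta\|_\infty}/(\beta K_1)$ and $K=K_2/K_1$, so that
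\begin{equation}\label{dom}
h_t\le Cc_t+K .
\end{equation}

It is convenient to work with the loss $X=-\mathcal U$, where $\mathcal U$ is the total discounted utility, running and terminal. The assumptions of \citet{KMT} give $X\in L^{\exp}$, and their problem becomes
\begin{equation}\label{rho}
\rho(X)=\sup_{Q\in\Qf}\{E_Q[X]-\gamma(Q)\}.
\end{equation}
A maximizer is called an \emph{optimal probability} for $X$.

\begin{Definition}
The problem has the \emph{substitution property} if, for all bounded $X\le X'$, there are optimal probabilities $Q$ for $X$ and $Q'$ for $X'$ such that
\[
\frac{dQ'}{dP}\le\frac{dQ}{dP}\quad\text{a.s. on }\{X=X'\}.
\]
\end{Definition}

\section{Some estimates and comparison of optimal probabilities}\label{s2}
\subsection{Auxiliary estimates}

Let $\mathbb U_t=L^2(\nu_t)\cap L^\infty(\lambda)$. For $\zeta=(z,u)\in\R^d\times\mathbb U_t$, define
\[
\langle\zeta,a\rangle=z\cdot\eta+\int u\psi\,d\nu_t,\qquad g_t(\zeta)=\sup_{a:\,c_t(a)<\infty}\{\langle\zeta,a\rangle-c_t(a)\},
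\]
and let $\partial g_t(\zeta)$ be the set of maximizers. It is nonempty by Lemma \ref{A2}. The conjugates $r^*_t$ and $h^*_t$ are defined in the same way, so $h_t^*(z,u)=\frac12|z|^2+\int(e^u-1-u)\,d\nu_t$. From \eqref{dom} and $2\langle\zeta,a\rangle\le g_t(2\zeta)+c_t(a)$ we get
\begin{equation}\label{bounds}
0\le g_t(\zeta)\le\frac{K+h_t^*(C\zeta)}C,\qquad c_t(a)\le g_t(2\zeta)\ \text{ whenever }c_t(a)\le\langle\zeta,a\rangle .
\end{equation}
The second bound applies to every $a\in\partial g_t(\zeta)$.

An \emph{integrand} is a predictable $\zeta=(z,u)$ with $u$ bounded and $\int_0^T(|z_t|^2+\|u_t\|_{L^2(\nu_t)}^2)\,dt<\infty$ a.s. After discounting and a change of sign, the BSDE of \citet{KMT} reads
\begin{equation}\label{bsde}
Y_t=Y_0-\int_0^tg_s(\zeta_s)\,ds+(z\cdot W)_t+(u\star\tmu)_t .
\end{equation}

\begin{Lemma}\label{drift}
Let $\zeta$ be an integrand and $A$ a predictable nondecreasing process with $A_0=0$. Let $Y$ be a bounded process such that $Y+A$ satisfies \eqref{bsde}. Then, for $Q\in\Qf$,
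\[
E_Q[Y_T]-\gamma(Q)=Y_0-E_Q\Big[A_T+\int_0^T\big(g_t(\zeta_t)+c_t(a^Q_t)-\langle\zeta_t,a^Q_t\rangle\big)dt\Big].
\]
\end{Lemma}
\begin{proof}
By Girsanov's theorem, $z\cdot W+u\star\tmu-\int\langle\zeta,a^Q\rangle dt$ is a $Q$-local martingale. Stop along a localizing sequence and take expectations. We may pass to the limit because $Y$ is bounded, while $dA$, $c(a^Q)$ and the last integrand are nonnegative.
\end{proof}

\begin{Definition}
A \emph{test system} consists of a predictable $\zeta=(z,u)$ with $|z_t|+\|u_t\|_\infty+\|u_t\|_{L^2(\nu_t)}$ bounded, a predictable $a=(\eta,\psi)$ with $a\in\partial g(\zeta)$ a.e., a process $Y$ given by \eqref{bsde}, and the stochastic exponential $D=\mathcal E(\eta\cdot W+\psi\star\tmu)$.
\end{Definition}

We use three facts about test systems.
\begin{enumerate}[label=(T\arabic*)]
\item By \eqref{bounds} and \eqref{dom}, $c(a)$ and $h(a)$ are bounded. By \eqref{ent}, $E[D\log D]$ stays bounded along a localizing sequence, so $D$ is the density process of some $Q\in\Qf$. If $Y$ is bounded, Lemma \ref{drift} shows that $Q$ is optimal for $Y_T$.
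\item Since $0\in\partial g_t(0)$, a system can be \emph{switched off}, by setting $\zeta=a=0$, on any predictable set. The coefficients of finitely many systems can be pasted along predictable sets.
\item Suppose that a jointly measurable relation between $(t,\omega)$, $\zeta$ and $a$ holds a.e.\ along every test system. Then, for a.e.\ $(t,\omega)$, it holds on the whole graph of $\partial g_t$. Otherwise Lemma \ref{A2} and measurable selection give a predictable $(\zeta,a)$ violating it on a set of positive measure, and we switch it off where $\zeta$ is large. The same applies to pairs of systems.
\end{enumerate}

The next result is the existence theorem of \citet{KMT}. Lemma \ref{A3} takes the place of their Lindeberg-type assumption.

\begin{Proposition}\label{exist}
Every $X\in L^{\exp}$ has an optimal probability. If $X_n\to X$ in probability and $\sup_nE[e^{p|X_n|}]<\infty$ for all $p$, then $\rho(X_n)\to\rho(X)$.
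\end{Proposition}
\begin{proof}
The entropy inequality, \eqref{ent} and \eqref{dom} give
\[
pE_Q[|X|]\le C\gamma(Q)+KT+\log E[e^{p|X|}].
\]
Taking $p=2C$, we may restrict \eqref{rho}, for $X$ and all $X_n$, to one set $\{\gamma\le k\}$. Apply the inequality to $X_n-X$, and let $n\to\infty$ and then $p\to\infty$. This gives $\sup_{\gamma(Q)\le k}E_Q[|X_n-X|]\to0$, hence the second assertion. Taking truncations of $X$ for $X_n$ also shows that $Q\mapsto E_Q[X]$ is weakly continuous on $\{\gamma\le k\}$. This set is uniformly integrable, and $\gamma$ is weakly lower semicontinuous by Lemma \ref{A3}. So the supremum is attained.
\end{proof}

\subsection{Comparison of optimal probabilities}

Recall that $\rho$ is \emph{submodular} if $\rho(X\vee X')+\rho(X\wedge X')\le\rho(X)+\rho(X')$ for all bounded $X,X'$. Under $(\mathcal A_r)$ this inequality implies a stronger one.

\begin{Lemma}\label{four}
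Assume that $\rho$ is submodular. Let $X_0,\dots,X_3\in L^{\exp}$ satisfy $X_0\le X_i\le X_3$ for $i=1,2$, and $e^{CX_0}+e^{CX_3}=e^{CX_1}+e^{CX_2}$. Then
\[
\rho(X_0)+\rho(X_3)\le\rho(X_1)+\rho(X_2).
\]
\end{Lemma}
\begin{proof}
There is a random variable $\theta\in[0,1]$ with
\[
e^{CX_1}=\theta e^{CX_3}+(1-\theta)e^{CX_0},\qquad e^{CX_2}=(1-\theta)e^{CX_3}+\theta e^{CX_0}.
\]
We may assume that $X_0,X_3,\theta$ are bounded and $\F_t$-measurable for some $t<T$. Indeed, truncate them, take conditional expectations given $\F_t$, and define $X_1,X_2$ by the display. Martingales are continuous at $T$, so Proposition \ref{exist} allows passage to the limit.

Let $0<\varepsilon<T-t$. Let $U$ be a uniform variable which is a function of $W_{t+\varepsilon}-W_t$, and put $A=\{U\le\theta\}$. Define
\[
\widehat X_1=X_3\one_A+X_0\one_{A^c},\qquad \widehat X_2=X_0\one_A+X_3\one_{A^c}.
\]
Their minimum is $X_0$ and their maximum is $X_3$, so $\rho(X_0)+\rho(X_3)\le\rho(\widehat X_1)+\rho(\widehat X_2)$.

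Let $Q\in\Qf$. Since $E[e^{C(\widehat X_i-X_i)}|\F_t]=1$, the variable $D^Q_te^{C(\widehat X_i-X_i)}$ is the density of a probability on $\F_{t+\varepsilon}$. The entropy of $Q|_{\F_{t+\varepsilon}}$ relative to this probability is nonnegative. With \eqref{ent} and \eqref{dom}, this gives
\[
CE_Q[\widehat X_i-X_i]\le E_Q\Big[\int_t^{t+\varepsilon}h_s(a^Q_s)\,ds\Big]\le CE_Q\Big[\int_t^Tc_s(a^Q_s)\,ds\Big]+K\varepsilon .
\]
The probability with density $D_t^Q$ has penalty $E_Q[\int_0^tc_s(a_s^Q)ds]$. Hence
\[
E_Q[\widehat X_i]-\gamma(Q)\le E_Q\Big[X_i-\int_0^tc_s(a^Q_s)\,ds\Big]+\frac{K\varepsilon}C\le\rho(X_i)+\frac{K\varepsilon}C .
\]
Take the supremum over $Q$ and let $\varepsilon\to0$.
\end{proof}

\begin{Theorem}\label{comp}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The substitution property holds.
\item $\rho$ is submodular.
\item Every $X\in L^{\exp}$ has a unique optimal probability $Q^X$, and
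\begin{equation}\label{harnack}
\frac{dQ^{X'}}{dP}\le e^{C(X'-X)}\,\frac{dQ^X}{dP}\quad\text{a.s., for all $X\le X'$ in $L^{\exp}$.}
\end{equation}
\end{enumerate}
\end{Theorem}
\begin{proof}
Clearly (iii) implies (i).

Assume (i). For bounded $X,X'$, put $L=(X-X')^+$ and
\[
\phi_1(\theta)=\rho(X\wedge X'+\theta L),\qquad\phi_2(\theta)=\rho(X'+\theta L).
\]
These functions are convex and Lipschitz. Where $\phi_i$ is differentiable, its derivative is the expectation of $L$ under any corresponding optimal probability. The two losses are ordered and agree on $\{L>0\}$, so $\phi_2'\le\phi_1'$ almost everywhere. Integration over $[0,1]$ gives (ii).

Assume (ii). Let $X\le X'$ in $L^{\exp}$, and let $Q,Q'$ be any optimal probabilities for them. Take an event $B$ on which $X$ and $X'$ are bounded. For small $\varepsilon>0$, define $X_0$ and $X_3$ by
\[
e^{CX_0}=e^{CX}-\varepsilon\one_B,\qquad e^{CX_3}=e^{CX'}+\varepsilon\one_B .
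\]
Optimality and Lemma \ref{four} yield
\[
E_{Q'}[X_3-X']\le\rho(X_3)-\rho(X')\le\rho(X)-\rho(X_0)\le E_Q[X-X_0].
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we get $E_{Q'}[e^{-CX'}\one_B]\le E_Q[e^{-CX}\one_B]$. This proves \eqref{harnack} for $Q$ and $Q'$. The case $X=X'$ gives uniqueness.
\end{proof}

\section{The related BSDE and the characterization of the penalty}\label{s3}

An \emph{aversion process} is an adapted, c\`adl\`ag, nondecreasing process $m$ with values in $[0,C]$ and $m_T=m_{T-}$. It decomposes as
\begin{equation}\label{dec}
m_t=m_0+(J\star\mu)_t+\int_0^t\dot m_s\,ds+m^\perp_t ,
\end{equation}
where $J\ge0$ and $\dot m\ge0$ are predictable, and $m^\perp$ is predictable, nondecreasing and singular with respect to $dt$. To see this, write $m$ minus its compensator as $J\star\tmu$. The compensator does not jump at atoms of $\mu$, so $J_t(x)$ is the jump of $m$ at an atom $(t,x)$. Hence $0\le J\le C$ and $E[(J\star\nu)_T]\le C$, and $m-J\star\mu$ is predictable and nondecreasing.

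Thus $J_t(x)$ is the rise in aversion caused by a jump of mark $x$, and $\dot m$ is the rate at which aversion grows between jumps. Our condition on the generator is the following.

\begin{enumerate}[label=$(\mathcal A_g)$]
\item There is an aversion process $m$ such that, for a.e.\ $(t,\omega)$, the following hold for all $z\in\R^d$ and $u,v\in\mathbb U_t$.
\begin{enumerate}[label=\roman*.]
\item $g_t(z,u)=\frac12m_{t-}|z|^2+g_t(0,u)$, and $\partial g_t(z,u)$ is a single point $(m_{t-}z,\psi_t(u))$, where $\psi_t(u)>-1$ does not depend on $z$.
\item The function $R_t(u)=\log(1+\psi_t(u))-m_{t-}u$ satisfies
\[
R_t(u+v)-R_t(u)\le J_t\,\big(v+\|v^-\|_\infty\big)\quad\lambda\text{-a.e.}
\]
\item The number $\Phi_t(u)=m_{t-}g_t(0,u)-\int(\psi_t(u)-m_{t-}u)\,d\nu_t$ satisfies
\[
\Phi_t(u+v)-\Phi_t(u)\le\dot m_t\,\|v^-\|_\infty .
\]
\end{enumerate}
\end{enumerate}
Since $\psi_t(0)=0$, item ii gives $|R_t(u)|\le2J_t\|u\|_\infty$, so the integral in item iii converges.

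If $c_t=h_t/m_{t-}$, then $\psi_t(u)=e^{m_{t-}u}-1$ and $R=\Phi=0$. Here and below, $h_t/0$ equals $0$ at $a=0$ and $\infty$ elsewhere. So $R$ and $\Phi$ measure the departure from entropy, and $J$ and $\dot m$ say how large it may be.

Given two solutions $Y,Y'$ of \eqref{bsde} with strictly positive exponentials $D,D'$, and an aversion process $m$, we write
\[
N=Y'-Y,\qquad v=u'-u,\qquad\Lambda=\log(D'/D),\qquad\Psi=\Lambda-mN .
\]
We call $N$ the \emph{gap}, and we say that the pair is \emph{ordered} if $N\ge0$ on $[0,T]$.

\begin{Lemma}\label{ito}
Assume items i and ii of $(\mathcal A_g)$. Let $Y,Y'$ satisfy \eqref{bsde} with integrands $\zeta,\zeta'$, and let $D,D'$ be the exponentials built from $\partial g(\zeta)$ and $\partial g(\zeta')$. Then
\begin{equation}\label{Psi}
\begin{aligned}
\Psi_t=\Psi_0&+\Big(\big[R(u')-R(u)-J(N_-+v)\big]\star\mu\Big)_t\\
&+\int_0^t\big(\Phi_s(u_s')-\Phi_s(u_s)-\dot m_sN_s\big)ds-\int_0^tN_s\,dm^\perp_s .
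\end{aligned}
\end{equation}
\end{Lemma}
\begin{proof}
The function $\log(1+\psi)=m_-u+R(u)$ is bounded and a.s.\ square integrable for $\nu$, and $R(u)$ is integrable for $\mu$ and $\nu$. Therefore
\begin{align*}
\log D&=\eta\cdot W-\tfrac12\int|\eta|^2dt+\log(1+\psi)\star\tmu-(\psi-\log(1+\psi))\star\nu\\
&=\int m_-\,dY+R(u)\star\mu+\int\Phi(u)\,dt .
\end{align*}
Subtract this from the same formula for $D'$, and use \eqref{dec} with $d(mN)=m_-dN+N\,dm$.
\end{proof}

We shall prescribe the behavior of $W$ on short time windows. The next lemma shows that this does not disturb any event fixed in advance, even an event that depends on the future.

\begin{Lemma}\label{window}
Let $s<T$ and $A_n\in\F_{s+n^{-2}}$. Suppose that $P(A_n|\F_s)=p$ does not depend on $n$, and that $p>0$ a.s. If $F\in\F$ and $P(F\cap A_n)\to0$, then $P(F)=0$.
\end{Lemma}
\begin{proof}
The filtration is right continuous, so $P(F|\F_{s+n^{-2}})\to P(F|\F_s)$ in $L^1$. It follows that $P(F\cap A_n)=E[P(F|\F_{s+n^{-2}})\one_{A_n}]\to E[p\one_F]$.
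\end{proof}

The events $A_n$ will be defined through $B^{n,s}_\theta=n(W_{s+\theta n^{-2}}-W_s)$, $\theta\in[0,1]$. This is a Brownian motion independent of $\F_s$.

\begin{Theorem}\label{main}
The substitution property holds if and only if $(\mathcal A_g)$ holds.
\end{Theorem}

\begin{proof}
Step 1 proves sufficiency. Steps 2 and 3 determine $g_t(z,0)$ and construct $m$. Step 4 shows that $\Psi$ is nonincreasing for ordered pairs, and Step 5 deduces $(\mathcal A_g)$.

\medskip\noindent\textbf{Step 1: sufficiency.}
Assume $(\mathcal A_g)$, let $X$ be bounded, and put
\[
Y_t=\operatorname*{ess\,sup}_{Q\in\Qf,\ Q\sim P}E_Q\Big[X-\int_t^Tc_s(a^Q_s)\,ds\,\Big|\,\F_t\Big].
\]
This process is bounded and $Y_T=X$. Also $Y_0=\rho(X)$, since $\gamma$ is convex (Lemma \ref{A3}) and $(1-\varepsilon)Q+\varepsilon P\sim P$. By the martingale optimality principle, $Y$ has a c\`adl\`ag version such that $Y-\int c(a^Q)dt$ is a $Q$-supermartingale for each $Q\sim P$ in $\Qf$. See \citet{EK}, as applied in \citet[Proposition 2.1]{DHB} and \citet[Proposition 3.1]{KMT}.

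Write the Doob--Meyer decomposition under $P$ as $Y=Y_0+z\cdot W+u\star\tmu-\widetilde A$. The martingale part is square integrable, and $u$ is the jump of $Y$ at atoms of $\mu$. So $\zeta=(z,u)$ is an integrand. Let $a=(m_-z,\psi(u))$. Switching $(\zeta,a)$ off where $|z_t|+\|u_t\|_{L^2(\nu_t)}>n$ gives a test system, whose probability is equivalent to $P$ because $\psi(u)>-1$. The supermartingale property under these probabilities shows that $A=\widetilde A-\int g(\zeta)dt$ is nondecreasing.

Let $Q$ be optimal for $X$. By Lemma \ref{drift}, $A_T=0$ $Q$-a.s., and $a^Q=a$ a.e.\ on $\{D^Q_->0\}$. By \eqref{bounds} and \eqref{dom}, $\int_0^Th_t(a_t)dt<\infty$ $P$-a.s. Hence $D^Q$ is the stochastic exponential built from $a$, and it is strictly positive. Thus $Q\sim P$, $A=0$, and $Y$ satisfies \eqref{bsde}.

Now let $X\le X'$ be bounded. The corresponding pair is ordered, by the definition of $Y$. Hence $N_-+v\ge0$ at atoms of $\mu$, and so $\|v^-\|_\infty\le N_-$ a.e. By items ii and iii, the three processes added to $\Psi_0$ in \eqref{Psi} are nonincreasing. Since $\Psi_0=-m_0N_0\le0$, we obtain $\Lambda_T\le m_T(X'-X)$. This gives the substitution property.

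\medskip\noindent\textbf{Step 2: if $u=0$, then $\psi=0$.}
From now on we assume the substitution property. Take an ordered pair of test systems, and switch both off at time $t$ or when $|Y|+|Y'|$ first exceeds a large level. By (T1) and \eqref{harnack}, letting the level tend to infinity,
\begin{equation}\label{star}
D'_t\le e^{CN_t}D_t\quad\text{for all }t\le T,\text{ a.s.}
\end{equation}
Comparison with constant systems shows that, for real numbers $y\le y'$,
\begin{equation}\label{osc}
y\le Y\le y'\ \text{ on }[0,T]\times\Omega\quad\Longrightarrow\quad|\log D|\le C(y'-y).
\end{equation}
By stopping, every test system therefore has $D>0$ and $\psi>-1$.

Consider a test system with $u=0$, so that $Y$ is continuous. For $\varepsilon>0$ and rational $s$, let $\tau_s=\inf\{t>s:|Y_t-Y_s|\ge\varepsilon\}\wedge T$. Switch the system off outside $(s,\tau_s]$. Then \eqref{osc} gives $|\log(D_t/D_s)|\le2C\varepsilon$ on $[s,\tau_s]$. The intervals $(s,\tau_s]$ cover $(0,T]$, so no jump of $\log D$ exceeds $4C\varepsilon$ in size. As $\varepsilon$ is arbitrary, $D$ is continuous and $\psi=0$.

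\medskip\noindent\textbf{Step 3: the Brownian part.}
Take two test systems with $u=0$, with coefficients $(z,\eta)$ and $(\bar z,\bar\eta)$. Almost every time $s$ satisfies $n^2\int_s^{s+n^{-2}}E[|z_\theta-z_s|^2]\,d\theta\to0$, and likewise for $\eta,\bar z,\bar\eta$. Fix two such times $s<t<T$.

Let $Y\equiv0$ and $D\equiv1$. Let $Y'$ start from $1/n$, use the first system on $(s,s+n^{-2}]$ and the second on $(t,t+n^{-2}]$, and be switched off elsewhere. Switching off at the first zero of $N=Y'$ would give an ordered pair. Hence \eqref{star} yields
\begin{equation}\label{pos}
\Lambda_T\le CN_T\quad\text{a.s. on }\{\min N>0\}.
\end{equation}
On the two windows, $nN$ equals respectively
\[
1+z_s\cdot B_\theta^{n,s}\qquad\text{and}\qquad1+z_s\cdot B_1^{n,s}+\bar z_t\cdot B_\theta^{n,t},
\]
and $n\Lambda_T$ equals $\eta_s\cdot B_1^{n,s}+\bar\eta_t\cdot B_1^{n,t}$, up to errors that tend to zero in probability, uniformly in $\theta$. This follows from Doob's inequality and the boundedness of the drifts.

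We claim that a.s., for all $x,y\in\R^d$,
\begin{equation}\label{xy}
\left.\begin{aligned}1+z_s\cdot x&>0\\ 1+z_s\cdot x+\bar z_t\cdot y&>0\end{aligned}\right\}\ \Longrightarrow\ \eta_s\cdot x+\bar\eta_t\cdot y\le C(1+z_s\cdot x+\bar z_t\cdot y).
\end{equation}
Otherwise there are rational $x,y$ and an event $F\in\F_t$ with $P(F)>0$ on which the hypotheses hold and the conclusion fails, all with a fixed positive margin. Put
\[
A_n=\Big\{\sup_\theta|B^{n,s}_\theta-\theta x|<\varepsilon\Big\},\qquad\bar A_n=\Big\{\sup_\theta|B^{n,t}_\theta-\theta y|<\varepsilon\Big\}.
\]
The coefficients are bounded, so for small $\varepsilon$, \eqref{pos} forces $P(F\cap A_n\cap\bar A_n)\to0$. For large $n$ this probability is $P(\bar A_n)P(F\cap A_n)$, and $P(\bar A_n)$ is a positive constant. This contradicts Lemma \ref{window} and proves \eqref{xy}.

Taking $y=0$ and $x\perp z_s$ in \eqref{xy} shows that $\eta_s=\kappa_sz_s$ for a scalar $\kappa_s$. Likewise $\bar\eta_t=\bar\kappa_t\bar z_t$. Suppose $z_s\ne0$. Taking $y=0$ and $z_s\cdot x\to\infty$ gives $\kappa_s\le C$, while $z\cdot\eta=g(\zeta)+c(a)\ge0$ gives $\kappa\ge0$ a.e. If also $\bar z_t\neq0$, take $z_s\cdot x=-\bar z_t\cdot y\to\infty$. This gives
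\begin{equation}\label{mono}
\kappa_s\le\bar\kappa_t .
\end{equation}

First take both systems equal, with $z\equiv e_1$, the first basis vector. By \eqref{mono} and Fubini's theorem, almost every path of $\kappa$ agrees almost everywhere with a nondecreasing function. Hence $m_t=\lim_nn\int_t^{t+1/n}\kappa_sds$ for $t<T$, with $m_T=m_{T-}$, is an aversion process.

Next compare any other system with this one, in both orders. Its coefficient satisfies $m_{t-}\le\kappa_t\le m_t$ a.e.\ on $\{z\ne0\}$. By (T3) and Step 2, for a.e.\ $(t,\omega)$ and all $z$,
\[
\partial g_t(z,0)=\{(m_{t-}z,0)\},\qquad\text{and therefore}\qquad g_t(z,0)=\tfrac12m_{t-}|z|^2 .
\]

\medskip\noindent\textbf{Step 4: $\Psi$ is nonincreasing for every ordered pair of test systems.}
We say that a pair \emph{steers} on $(s,s+n^{-2}]$ if it uses $\zeta=0$ and $\zeta'=(ne_1,0)$ there. By Step 3, while it steers,
\[
dN=n\,dW^1-\tfrac12mn^2dt,\qquad d\Lambda=m_-\,dN,\qquad d\Psi=-N\,dm .
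\]
The last identity also holds while the pair is switched off. If $b^{n,s}$ is the first coordinate of $B^{n,s}$, then during the steering
\begin{equation}\label{steer}
b^{n,s}_\theta-C\theta/2\le N_{s+\theta n^{-2}}-N_s\le b^{n,s}_\theta .
\end{equation}
Since $m$ is right continuous, the variation of $\Psi$ on the window tends to zero in probability. This remains true if the steering is switched off before the window ends.

We first prove that every ordered pair satisfies
\begin{equation}\label{neg}
\Psi_t\le0\quad\text{a.s., for each }t<T.
\end{equation}
Follow the pair up to time $t$ and then steer. Switch off when the gap reaches zero or the window ends. The new pair is ordered. On $A_n=\{b_1^{n,t}<-N_t\}$ its gap reaches zero, by \eqref{steer}, and at that time $\Psi=\Lambda\le0$ by \eqref{star}. Hence $P(\{\Psi_t>\varepsilon\}\cap A_n)\to0$ for each $\varepsilon>0$. Lemma \ref{window} gives \eqref{neg}.

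Now fix an ordered pair, times $s<t<T$ and $\varepsilon>0$, and put $s_n=s+n^{-2}$. We build a second pair, marked with a hat, as follows.
\begin{itemize}
\item It starts with gap $\varepsilon$ and is switched off on $[0,s]$.
\item On $(s,s_n]$ it steers until its gap reaches $0$ or $N_s+\varepsilon$, and is then switched off until $s_n$.
\item After $s_n$ it uses the coefficients of the given pair if $\widehat N_{s_n}>N_{s_n}$. Otherwise it stays switched off.
\end{itemize}
This pair is ordered, because in the first case $\widehat N-N$ is constant after $s_n$. Let
\[
A_n=\Big\{\min_\theta\big(b^{n,s}_\theta-C\theta/2\big)>-\varepsilon,\ \ b^{n,s}_1-C/2>N_s\Big\}.
\]
On $A_n$ we have $\widehat N_{s_n}=N_s+\varepsilon$, by \eqref{steer}. So on $A_n\cap\{|N_{s_n}-N_s|<\varepsilon\}$, the difference $\widehat N-N$ is constant after $s_n$ and lies in $(0,2\varepsilon)$. On this event $\widehat\Lambda-\Lambda$ is also constant after $s_n$, and therefore
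\[
\Psi_t-\Psi_{s_n}\le\widehat\Psi_t-\widehat\Psi_{s_n}+2C\varepsilon .
\]
We have $\widehat\Psi_t\le0$ by \eqref{neg}, and $\widehat\Psi_{s_n}\to-m_s\varepsilon\ge-C\varepsilon$ in probability. Since $N$ and $\Psi$ are right continuous, it follows that
\[
P(\{\Psi_t-\Psi_s>4C\varepsilon\}\cap A_n)\to0 .
\]
By Lemma \ref{window}, $\Psi_t-\Psi_s\le4C\varepsilon$ a.s. Letting $\varepsilon\to0$ and using right continuity, we conclude that $\Psi$ is nonincreasing on $[0,T)$. It does not jump at $T$.

\medskip\noindent\textbf{Step 5: the jump part.}
Take any two test systems and put $\ell_t=\|v_t^-\|_\infty$. Fix rationals $y>\varepsilon>0$. Switch both systems off outside $\{\ell\le y-\varepsilon\}$, and call the resulting gap $\widetilde N$. For rational $s$, put
\[
\tau_s=\inf\{t>s:|\widetilde N_t-\widetilde N_s|\ge\varepsilon\}\wedge T,\qquad\Gamma_s=(s,\tau_s]\cap\{\ell\le y-\varepsilon\}.
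\]
Consider the pair with initial gap $y$ that is switched off outside $\Gamma_s$. It satisfies $|N_--y|\le\varepsilon$, and the jumps of its gap are at least $-(y-\varepsilon)$. So it is ordered, and its process $\Psi$ is nonincreasing by Step 4. Since $\widetilde N$ has left limits, the intervals $(s,\tau_s]$ cover $(0,T]$. We read off three consequences.

First, the continuous martingale part of $\Psi$ vanishes, so $\eta'-\eta=m_-(z'-z)$ a.e.\ on $\Gamma_s$. Varying $s$ and $y$, this holds a.e. Take the unprimed system to be zero and use (T3). Then every element of $\partial g_t(z,u)$ has first component $m_{t-}z$. Thus $m_{t-}z$ is a subgradient of $g_t(\cdot,u)$ at every $z$, and $g_t(z,u)=\frac12m_{t-}|z|^2+g_t(0,u)$.

Second, write $R=\log(1+\psi)-m_-u$, and similarly $R'$. At an atom of $\mu$ in $\Gamma_s$, the jump of $\Psi$ is $R'-R-J(N_-+v)$. It is nonpositive, so
\[
R'-R\le J(y+\varepsilon+v)\quad P\otimes\nu\text{-a.e. on }\{\ell\le y-\varepsilon\}.
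\]
Varying $y$ and $\varepsilon$ gives $R'-R\le J(\ell+v)$. By (T3), this holds for any two points of the graph of $\partial g_t$. When $v=0$ it gives $\psi=\psi'$, by symmetry. Together with $\psi>-1$ from Step 2, this proves items i and ii.

Third, Lemma \ref{ito} now applies. By \eqref{Psi}, the absolutely continuous part of $\Psi$ has density $\Phi(u')-\Phi(u)-\dot mN$ on $\Gamma_s$. Hence $\Phi(u')-\Phi(u)\le\dot m(y+\varepsilon)$ a.e.\ on $\{\ell\le y-\varepsilon\}$. Varying $y$ and $\varepsilon$ and using (T3) proves item iii.
\end{proof}

The criterion becomes explicit as soon as $m$ cannot jump together with $\mu$. This can be checked on the scalar process
\[
k_t=2r_t^*(e_1,0)=2\sup_{(\eta,\psi)}\{\eta\cdot e_1-r_t(\eta,\psi)\}.
\]

\begin{Corollary}\label{entropic}
Assume that $\lambda=0$, or that $k$ is deterministic, or that $k$ has continuous paths. Then the substitution property holds if and only if
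\[
r_t=h_t/k_t\ \text{ a.e.},\qquad\text{and}\qquad k/S\ \text{ is a.e. equal to a nondecreasing process.}
\]
In particular, suppose that $r$ does not depend on $(t,\omega)$ and that $\Qf\ne\{P\}$. Then the property holds if and only if $r$ is a positive multiple of $h$ and $\delta\ge0$ a.e.
\end{Corollary}
\begin{proof}
Assume $(\mathcal A_g)$. Since $g_t(\zeta)=\beta S_tr^*_t(\zeta/(\beta S_t))$, item i gives $k=\beta Sm$ a.e. So $\beta Sm$ is the right continuous version of $k$. In each of the three cases it does not jump at atoms of $\mu$, and hence $J=0$. Item ii then gives $R=0$, that is, $\psi_t(u)=e^{m_{t-}u}-1$.

Since $g_t(0,u)=\int_0^1\int u\,\psi_t(\theta u)\,d\nu_t\,d\theta$, the function $g_t$ is the conjugate of $h_t/m_{t-}$. By Lemma \ref{A2}, $c_t=h_t/m_{t-}$. Thus $r=h/k$ a.e., and $k/S=\beta m$ a.e.

Conversely, let $m$ be the right continuous version of $k/(\beta S)$, with $m_T=m_{T-}$. Then $c=h/m_-$ a.e., and $m\le C$ by \eqref{bounds}. Condition $(\mathcal A_g)$ holds with $R=\Phi=0$.

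In the last assertion $k$ is constant, and $k=0$ would give $\Qf=\{P\}$. Finally, $1/S$ is nondecreasing exactly when $\delta\ge0$ a.e.
\end{proof}

\begin{Remark}
Let $\lambda\ne0$, and let $r=\frac{\theta_1}2|\eta|^2+\theta_2\int f(\psi)\,d\nu_t$ with positive constants $\theta_1\ne\theta_2$. This agent trusts the drift and the jump intensity to different degrees. The substitution property fails, whatever $\delta$ is: some additional loss raises the worst-case weight of scenarios that it does not affect.

If $g_t(z,0)=o(|z|^2)$ as $|z|\to\infty$, then $(\mathcal A_g)$ forces $m=0$, hence $J=0$ and $\rho=E_P$. So in our setting every submodular $\rho$ with a Lipschitz generator is linear. For positively homogeneous generators this agrees with \citet{CCD} and \citet{De}.
\end{Remark}

Some hypothesis such as that of Corollary \ref{entropic} is needed for the entropic conclusion.

\begin{Example}
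Let $\mu$ be a Poisson process of rate one, with first jump time $\tau$, so that $u$ and $\psi$ are real numbers. Take $\beta=1$, $\delta=0$ and $m_t=1+t+\one_{\{t\ge\tau\}}$. Then $\dot m=1$ and $J_t=\one_{\{t\le\tau\}}$.

Choose any Lipschitz function $\chi$ on $[0,\infty)$ with $0\le\chi(w)\le\min(w,1)$. Define $w_t$ and $j_t$ on $\R$ by
\[
w_t'=(1+t)w_t+\chi(w_t),\qquad w_t(0)=1,\qquad j_t(u)=\int_0^u(w_t(y)-1)\,dy .
\]
For $t\le\tau$, let $r_t(\eta,\psi)=|\eta|^2/(2+2t)+j_t^*(\psi)$, where $j_t^*$ is the conjugate of the convex function $j_t$. For $t>\tau$, let $r_t=h_t/m_{t-}$. Since $1\le(\log w_t)'\le T+2$, assumption $(\mathcal A_r)$ holds with $K_1=1/(T+2)$.

For $t\le\tau$ we have $\psi_t(u)=w_t(u)-1$, and
\[
R_t'=\chi(w_t)/w_t\in[0,1],\qquad\Phi_t'=-\chi(w_t)\in[-1,0].
\]
These bounds are items ii and iii of $(\mathcal A_g)$, so the substitution property holds. Unless $\chi=0$, the function $w_t$ is not an exponential, and the jump penalty $j_t^*$ is not a multiple of $f$.
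\end{Example}

\begin{Remark}
The proof of necessity uses both $d\ge1$ and $(\mathcal A_r)$. We make no claim for pure jump filtrations, or for rates without an entropic lower bound.
\end{Remark}

\section{A Gibbs formula for the optimal probability}\label{s4}

For a probability $G$, the map $X\mapsto\log\int e^{CX}dG$ is submodular, by concavity of the logarithm. So is any average of such maps. We show that every entropic penalty with a nonincreasing weight arises in this way.

The tool comes from spin glass theory. For deterministic $m$ in a Brownian filtration, \eqref{rho} is the control representation of the Parisi recursion used by \citet{AC}. The same recursion, with the same monotonicity of its parameters, appears in the nested logit model of \citet{McF}. We observe that stopping times reduce a random $m$ to this known case.

We use the following property of the cascades of \citet{Ru}. For $0<p_1<\dots<p_q<1$ there is a random probability vector $(\pi_\alpha)_{\alpha\in\mathbb N^q}$ as follows. Let $(\omega_\alpha)$ be an independent Markov chain indexed by the tree $\bigcup_{i\le q}\mathbb N^i$, with values in a standard Borel space and with kernels depending only on the depth. Let $F_0,\dots,F_q$ be bounded functions, with $F_0$ constant, such that
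\[
F_{i-1}(\omega_\alpha)=p_i^{-1}\log E'\big[e^{p_iF_i(\omega_{\alpha1})}\,\big|\,\omega_\alpha\big],\qquad\alpha\in\mathbb N^{i-1}.
\]
Here $E'$ is the expectation on the auxiliary space. Then
\begin{equation}\label{rpc}
F_0=E'\Big[\log\sum_{\alpha\in\mathbb N^q}\pi_\alpha e^{F_q(\omega_\alpha)}\Big].
\end{equation}
This is Theorem 2.9 of \citet{Pa}, stated there for independent uniform labels, which generate any such chain.

\begin{Theorem}\label{gibbs}
Assume that $(\Omega,\F,P)$ is the completion of a standard Borel probability space, and that $c=h/m_-$ a.e.\ for an aversion process $m$. Then there is a random probability measure $G$ on $\Omega$, defined on an auxiliary space and with mean $P$, such that
\begin{equation}\label{G}
\rho(X)=\frac1CE'\Big[\log\int e^{CX}dG\Big],\qquad Q^X(A)=E'\bigg[\frac{\int_Ae^{CX}dG}{\int e^{CX}dG}\bigg]
\end{equation}
for all bounded Borel $X$ and all Borel sets $A$.
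\end{Theorem}
\begin{proof}
Let $n\ge2$ be a power of two. Put $\tau_0=0$ and $\tau_i=\inf\{t:m_t>iC/n\}\wedge T$ for $1\le i\le n$, so that $\tau_n=T$. Let $m^n=iC/n$ on $(\tau_{i-1},\tau_i]$, and let $\gamma^n$ and $\rho^n$ correspond to the rate $h/m^n$.

Since $m^n\downarrow m$ a.e., we have $\gamma^n\uparrow\gamma$. The sets $\{Q:E_Q[X]-\gamma^n(Q)\ge\inf_l\rho^l(X)\}$ are nonempty, weakly compact and decreasing. A point of their intersection shows that $\rho^n(X)\downarrow\rho(X)$.

By \eqref{ent}, $\gamma^n(Q)=\sum_i\frac n{iC}E_Q[\log(D^Q_{\tau_i}/D^Q_{\tau_{i-1}})]$. The conditional Gibbs variational principle, applied backward in $i$, therefore gives $C\rho^n(X)=F_0$, where
\[
F_n=CX,\qquad F_{i-1}=\frac ni\log E\big[e^{iF_i/n}\,\big|\,\F_{\tau_{i-1}}\big].
\]
Let $P_i(\omega,\cdot)$ be a Borel version of the regular conditional probability given $\F_{\tau_i}$. Draw the root of the tree from $P$. Draw the children of each $\alpha\in\mathbb N^{i-1}$ independently from $P_{i-1}(\omega_\alpha,\cdot)$. Every $\omega_\alpha$ then has law $P$. Apply \eqref{rpc} with $q=n-1$ and $p_i=i/n$. It gives the first formula in \eqref{G} for $\rho^n$, with the random measure
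\[
G^n=\sum_{\alpha\in\mathbb N^{n-1}}\pi_\alpha P_{n-1}(\omega_\alpha,\cdot).
\]
This measure does not depend on $X$ and has mean $P$.

Identify $\Omega$ with a compact metric space by a Borel isomorphism. Along a subsequence, $G^n$ converges in law to some $G$ with mean $P$. The first formula in \eqref{G} follows for continuous $X$. On uniformly bounded sets, both of its sides are continuous in $L^1(P)$: the left side by Proposition \ref{exist}, and the right side because $G$ has mean $P$. So it holds for all bounded Borel $X$. Differentiating in the direction $\one_A$ gives the second formula.
\end{proof}

Combining Theorems \ref{comp} and \ref{gibbs} with Corollary \ref{entropic}, we obtain the following.

\begin{Corollary}
On such a space, and under the hypothesis of Corollary \ref{entropic}, the substitution property holds if and only if $\rho$ has a representation \eqref{G}.
\end{Corollary}

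\section{Appendix}

\begin{Lemma}\label{A1}
Identity \eqref{ent} holds in $[0,\infty]$ for every $Q\ll P$.
\end{Lemma}
\begin{proof}
Write $D=D^Q$, and apply It\^o's formula to $F(D+\varepsilon)$, where $F(x)=x\log x$. Localize, take expectations and compensate the jumps. Remove the localization by Jensen's inequality and Fatou's lemma on the left, and by monotone convergence on the right. This gives
\[
E[F(D_\tau+\varepsilon)]-F(1+\varepsilon)=E\Big[\int_0^\tau(D_{t-}+\varepsilon)\,h_t\Big(\frac{D_{t-}}{D_{t-}+\varepsilon}\,a^Q_t\Big)dt\Big].
\]
As $\varepsilon\downarrow0$, the integrand increases to $D_{t-}h_t(a_t^Q)$, since $h_t$ is convex and $h_t(0)=0$.
\end{proof}

\begin{Lemma}\label{A2}
Each set $\partial g_t(\zeta)$ is nonempty. Outside a predictable null set of $(t,\omega)$, the function $g$ and the graph of $\partial g$ are jointly measurable. Moreover,
\[
c_t(a)=\sup_\zeta\{\langle\zeta,a\rangle-g_t(\zeta)\}
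\]
on the space $\R^d\times(L^1+L^2)(\nu_t)$, which contains $\{h_t<\infty\}$.
\end{Lemma}
\begin{proof}
Young's inequality gives $|u\psi|\le\varepsilon f(\psi)+\varepsilon(e^{|u|/\varepsilon}-1-|u|/\varepsilon)$ for every $\varepsilon>0$. By Vitali's theorem, $\langle\zeta,\cdot\rangle$ is therefore continuous on each sublevel set of $h_t$ in $\mathbb A$.

By \eqref{bounds} and \eqref{dom}, a maximizing sequence for $g_t(\zeta)$ can be chosen in such a set. By Koml\'os' theorem, convex combinations of its tails converge in $\mathbb A$. The limit is a maximizer, since $c_t$ is convex and lower semicontinuous.

The epigraph of $c_t$ is a multifunction with measurable graph and values in a Polish space. Outside a null set it has a dense sequence of predictable selections $(a^n_t,y^n_t)$ \citep[Theorem III.22]{CV}. By the continuity just proved, $g_t(\zeta)=\sup_n\{\langle\zeta,a^n_t\rangle-y^n_t\}$. This gives the measurability.

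The last formula is the Fenchel--Moreau theorem. Indeed, the dual of $(L^1+L^2)(\nu_t)$ is $\mathbb U_t$, and norm convergence implies local convergence in measure. The inclusion holds because $f(y)$ dominates a multiple of $y^2\wedge|y|$.
\end{proof}

\begin{Lemma}\label{A3}
For every $Q\ll P$ we have $\gamma(Q)=\sup E_Q[Y_T]$, where the supremum is over test systems with $Y$ bounded and $Y_0=0$. Hence $\gamma$ is convex and weakly lower semicontinuous in $L^1(P)$.
\end{Lemma}
\begin{proof}
Lemma \ref{drift} gives $E_Q[Y_T]\le\gamma(Q)$. For the converse, note that $a^Q_t\in\R^d\times(L^1+L^2)(\nu_t)$ a.e., because $D^Q_-\psi$ is $\tmu$-integrable. By Lemma \ref{A2} and measurable selection, for each $n$ there is a predictable $\zeta$ with
\[
\langle\zeta,a^Q\rangle-g(\zeta)\ge\big(c(a^Q)\wedge n-1/n\big)^+\quad\text{a.e.}
\]
Switch it off outside $\Gamma=\{|z_t|+\|u_t\|_\infty+\|u_t\|_{L^2(\nu_t)}\le l\}$, and after the time $\sigma=\inf\{t:|Y_t|\ge l'\}\wedge T$. The resulting $Y$ is bounded and has nonnegative drift under $Q$. Girsanov's theorem and localization give
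\[
E_Q[Y_T]\ge E_Q\Big[\int_0^\sigma\one_\Gamma\big(c_t(a_t^Q)\wedge n-1/n\big)^+dt\Big].
\]
Let $l'$, then $l$, then $n$ tend to infinity.
\end{proof}

\end{document}
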